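# ADAPTIVE ESTIMATES OF PARAMETERS OF REGULAR VARIATION WHEN THE TAIL EXPANSION DIVERGES OR HAS DENSE EXPONENTS

Claude

*Autonomous unpublished manuscript*

Let a distribution function have the expansion $Cx^\alpha(1+\sum D_jx^{\beta_j})$ at the origin, with all coefficients and exponents unknown. We assume known bounds on $\alpha$ and $C$, and a known logarithmic lower bound on $\beta_j$. If $\beta_j\ge bj$ and the expansion diverges with Gevrey order at most $\gamma$, the minimax rate for $\alpha$ is $n^{-1/2}(\log n)^{\alpha(\gamma/2+2/b)}$. Ignorance of $b$ costs nothing. However, an estimator which is rate optimal for one order $\gamma_0$ and all $b$ must add $\alpha|\gamma-\gamma_0|/2$ to the power of $\log n$ at order $\gamma$, and this penalty is exact. If only $\beta_j\ge bj^\nu$ with $0<\nu<1$, the minimax rate is $n^{-1/2}\exp[\{\kappa(\nu)+o(1)\}(\alpha/b)(\log n)^{1-\nu}]$, with $\kappa(\nu)$ explicit, and it is attained adaptively. The same estimator adapts to expansions of any finite length. Parallel results hold for $C$.

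*AMS subject classifications.* Primary 62G32; secondary 62C20, 62G20.

*Key words and phrases.* Adaptive estimator, Blaschke product, divergent expansion, minimax rate, regular variation, stable laws.

**1. Introduction.** We ask how accurately the shape and scale of a regularly varying tail can be estimated when its finer structure is unknown. Let $X_1,\dots,X_n$ be independent positive variables with distribution function $F$ and empirical distribution function $F_n$. Upper tails are moved to the origin by taking reciprocals. Hall and Welsh (1985, Theorems 4.1 and 4.2) assumed that

$$F(x)=Cx^\alpha[1+Dx^\beta+o(x^\beta)],\qquad x\downarrow0, \tag{1.1}$$

with $D\ne0$ and $\rho=\beta/\alpha$ in a known interval. They proved that Hill's (1975) estimator, with a data-driven number of extremes, is asymptotically normal at the rate $n^{-\rho/(2\rho+1)}$. Their estimator of $C$ is slower by a factor $\log n$.

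For the distributions which motivate it, (1.1) is only the start of an infinite expansion. That expansion may diverge, as it does for symmetric stable laws of index between 1 and 2. Its exponents may also crowd together, as they do when a Fréchet law of irrational index is shifted. We find the optimal rates in both situations, and determine how far they can be reached adaptively.

Write $\ell=\log n$ and $\ell_2=\log\log n$. The exponents $\beta_1<\beta_2<\cdots$ form a finite or infinite sequence, and no relation between them is assumed. Throughout, for a known constant $M\ge2$,

$$M^{-1}\le\alpha\le M,\qquad M^{-1}\le C\le M,\qquad \beta_j\ge M^{-1}\log(j+1). \tag{1.2}$$

Fix $B\ge1$, which need not be known. We say that the expansion has *order* $\gamma\ge0$ if, for every $\lambda\ge1$ and $0<x\le x_\lambda\equiv(B\lambda^\gamma)^{-1}$,

$$\sum_{\beta_j<\lambda}|D_j|x_\lambda^{\beta_j}\le1,\qquad \Big|\frac{F(x)}{Cx^\alpha}-1-\sum_{\beta_j<\lambda}D_jx^{\beta_j}\Big|\le(x/x_\lambda)^\lambda. \tag{1.3}$$

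Absolutely convergent series have order 0 for large $B$, and $\gamma>0$ permits factorial divergence. For $b>0$ and $0<\nu\le1$, let $\mathcal F(b,\nu,\gamma)$ consist of those $F$ which satisfy (1.2) and (1.3) with $\beta_j\ge bj^\nu$ for $j\ge B$. For expansions of finite length, let $\mathcal H$ consist of those $F$ which satisfy (1.2) and

$$\Big|\frac{F(x)}{Cx^\alpha}-1-\sum_{j=1}^mD_jx^{\beta_j}\Big|\le Bx^\beta,\qquad 0<x\le B^{-1}, \tag{1.4}$$

for some $0\le m\le B$, $|D_j|\le B$ and $B^{-1}\le\beta\le B$.

A rate $\epsilon_n$ may depend on the parameters of $F$. An estimator *attains* $\epsilon_n$ on a class if its error is $O_p(\epsilon_n)$ uniformly on the class. We call $\epsilon_n$ a *lower bound* for $\alpha$ if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\tilde\alpha}\ \sup_F\ P_F(|\tilde\alpha-\alpha|\ge c\epsilon_n)\ge\tfrac14,$$

and similarly for $C$.

Section 2 gives lower bounds, Section 3 provides two inequalities, and Section 4 constructs estimators which match the bounds. Section 5 contains examples. The minimax rate for $\alpha$ on $\mathcal F(b,1,\gamma)$ proves to be $n^{-1/2}\ell^{\alpha(\gamma/2+2/b)}$, and no estimator attains it for all $b$ and $\gamma$. For $\nu<1$ the minimax rate is $n^{-1/2}\exp[\{\kappa(\nu)+o(1)\}(\alpha/b)\ell^{1-\nu}]$, where

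$$\kappa(\nu)=\frac{(2\pi^2/I_\nu)^\nu}{2\pi(1-\nu)},\qquad I_\nu=\int_0^{\pi/2}(\sin\varphi)^{1/\nu-1}\,d\varphi. \tag{1.5}$$

For instance, $\kappa(\frac12)=\sqrt2$. This rate is attained without knowledge of $b$, $\nu$ or $\gamma$. Our results concern rates only. We obtain no limit distributions, and we do not address computation.

Drees and Kaufmann (1998) and Danielsson, de Haan, Peng and de Vries (2001) removed the need for a known range of $\rho$. Hall and Welsh (1984) and Drees (2001) gave minimax bounds when the second term of (1.1) is merely bounded. In that model with $\rho$ unknown, Carpentier and Kim (2015) showed that the best uniform rate is $(\ell_2/n)^{\rho/(2\rho+1)}$; see also Boucheron and Thomas (2015). Our estimator attains this rate, and extends it to (1.4) with $m$ unknown.

Feuerverger and Hall (1999), Peng and Qi (2004) and Caeiro, Gomes and Pestana (2005) improved on Hill's estimator by removing one bias term. The closest work is that of Zhou (2026), who constructed confidence sets by removing a fixed number of terms whose exponents are multiples of one unknown number. Zhou also expressed the local cost as a Müntz product. Since these methods remove finitely many terms, the rates they guarantee fall short of $n^{-1/2}$ by a power of $n$.

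Several of our tools are borrowed. Blaschke products are standard in Müntz theory (Borwein and Erdélyi, 1995). The choice of the simplest model consistent with the data is in the spirit of Lepski (1990) and Davies and Kovac (2001). Cai and Low (2005) showed how pairs of classes govern adaptation. Lemma 2.2 is guided by constrained equilibrium measures (Rakhmanov, 1996), and by the superposition of equilibrium measures (Buyarov and Rakhmanov, 1999).

The following heuristic may help in reading the proofs. At $x=e^{-t}$ the relative error of $F_n$ is about $n^{-1/2}e^{\alpha t/2}$. A linear filter can erase a term $e^{-\beta t}$, but it moves the point at which the tail is effectively read outwards by about $2/\beta$. An expansion of order $\gamma$ is accurate to $n^{-1/2}$ only beyond $t\approx\gamma\ell_2$, and only if exponents up to about $\ell$ are kept. To separate two expansions we must erase the exponents of both. When $\nu=1$ this leads to $t\approx\{\max(\gamma,\gamma')+2/b+2/b'\}\ell_2$, which can exceed the values for the two classes taken singly. That is the obstacle to adaptation. When $\nu<1$, it is cheaper to make the filter small on a whole half-line than to erase the large exponents one at a time, and this produces $\kappa(\nu)$.

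**2. Lower bounds.** We begin with linearly growing exponents, and treat two classes at once.

THEOREM 2.1. *Let $b,b'>0$, $\gamma,\gamma'\ge0$ and $r=\frac12\max(\gamma,\gamma')+1/b+1/b'$. Put $\epsilon_n=n^{-1/2}\ell^{\alpha r}$ if $\gamma=\gamma'$, and $\epsilon_n=n^{-1/2}\ell^{\alpha r}\ell_2^{-\alpha(1/b+1/b')}$ otherwise. On $\mathcal F(b,1,\gamma)\cup\mathcal F(b',1,\gamma')$, the rate $\epsilon_n$ is a lower bound for $\alpha$, and $\ell_2\epsilon_n$ is a lower bound for $C$.*

Equal classes give the minimax lower bound. Unequal classes give the price of adaptation.

COROLLARY 2.1. *Suppose an estimator of $\alpha$ attains $n^{-1/2}\ell^{\alpha(\gamma_0/2+2/b')}$ on $\mathcal F(b',1,\gamma_0)$ for every $b'>0$, and attains $n^{-1/2}\ell^{\alpha r}$ on $\mathcal F(b,1,\gamma)$. Then*

$$r\ge\tfrac12\gamma+\tfrac12|\gamma-\gamma_0|+2/b.$$

*The same is true for $C$, with both rates multiplied by $\ell_2$.*

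THEOREM 2.2. *Let $0<\nu<1$, $b>0$, $\gamma\ge0$ and $\kappa<\kappa(\nu)$. On $\mathcal F(b,\nu,\gamma)$, the rate $n^{-1/2}\exp\{\kappa(\alpha/b)\ell^{1-\nu}\}$ is a lower bound for both $\alpha$ and $C$.*

For positive *nodes* $\mu_1,\dots,\mu_N$ define

$$\Pi(z)=\prod_{k=1}^N\frac{\mu_k-z}{\mu_k+z},\qquad g(\xi,\lambda)=\log\Big|\frac{\lambda+\xi}{\lambda-\xi}\Big|. \tag{2.1}$$

Then $|\Pi|=1$ on the imaginary axis, and $|\Pi(\xi)|=\exp\{-\sum_k g(\xi,\mu_k)\}\le1$ for $\xi>0$. Both theorems rest on the next construction.

LEMMA 2.1. *Fix $\alpha\in(M^{-1},M)$, $0\le\gamma\le\gamma'$, $0<\eta\le\frac14$ and $c>0$ with $c\gamma'\le\eta$. Put $\mu=\alpha/2$, $s=\gamma\log(c\ell)$ and $s'=\gamma'\log(c\ell)$. For each $n$ take nodes $\alpha+1\le\mu_1<\dots<\mu_N$ and a set $S\subseteq\{1,\dots,N\}$. Assume that $T\equiv s'+2\sum\mu_i^{-1}=o(\ell)$ and*

$$\sum_i\exp\Big\{\mu_i(s'-s)+\sum_{k\ne i}g(\mu_i,\mu_k)\Big\}\le n^{1/2-\eta}. \tag{2.2}$$

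*Then for large $n$ there are distributions $F$ and $F'$, satisfying (1.3) with orders $\gamma$ and $\gamma'$ respectively, such that:*

(a) *their shape parameters are $\alpha$ and $\alpha+\delta$, where $\mu n^{-1/2}e^{\mu T}\le\delta\le n^{-1/2+o(1)}$;*

(b) *their scale parameters tend to 1, and $C'-C\ge\delta T/2$;*

(c) *their exponents are $\{\mu_i-\mu:i\in S\}$ and $\{\mu_i-\mu-\delta:i\notin S\}$;*

(d) *the laws of the two $n$-samples are within total variation distance $\frac12$.*

PROOF. Put

$$\varepsilon=\mu n^{-1/2},\qquad \delta=\varepsilon e^{\mu s'}\Pi(-\mu),\qquad R=e^{\delta s'}\Pi(-\mu-\delta)/\Pi(-\mu).$$

On $0\le y\le\mu_i/2$ the derivative of $g(y,\mu_i)$ lies between $2/\mu_i$ and $3/\mu_i$. Therefore $\varepsilon e^{\mu T}\le\delta\le\varepsilon e^{2\mu T}$, which gives the bounds in (a), and $\delta T\le\log R\le2\delta T$.

Let $f$ be the function on $(0,\infty)$ with Laplace transform

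$$\Psi(z)=\frac{\varepsilon(z-\mu)\Pi(z)}{(z+\mu)(z+\mu+\delta)},$$

and set $w(t)=e^{-\mu t}f(t-s')I(t>s')$. Since $\Psi(\mu)=0$, and by Plancherel's theorem,

$$\int w(t)\,dt=0,\qquad \int w(t)^2e^{\alpha t}\,dt=\frac{\varepsilon^2}{2(\mu+\delta)}\le\frac{\varepsilon^2}{\alpha}. \tag{2.3}$$

Partial fractions show that for $t>s'$,

$$w(t)=-\alpha e^{-\alpha t}+(\alpha+\delta)Re^{-(\alpha+\delta)t}+\sum_iu_i(t),\qquad u_i(t)=r_ie^{-\mu t-\mu_i(t-s')}.$$

Here $r_i$ is the residue of $\Psi$ at $-\mu_i$, and $|r_i|\le12\varepsilon\exp\{\sum_{k\ne i}g(\mu_i,\mu_k)\}$. By (2.2),

$$\sum_i\sup_{t\ge s}|u_i(t)|e^{(\alpha+\delta)t}\le e^{(\mu+\delta)s'}\sum_i|r_i|e^{\mu_i(s'-s)}\le n^{-\eta+o(1)}. \tag{2.4}$$

For $t>0$ define

$$q(t)=\alpha e^{-\alpha t}-I(t>s)\sum_{i\in S}u_i(t),\qquad q'(t)=q(t)+w(t).$$

Thus $q'(t)=(\alpha+\delta)Re^{-(\alpha+\delta)t}+\sum_{i\notin S}u_i(t)$ for $t>s'$. On $(0,s']$ the ratio of the two leading terms is $1+O\{\delta(1+T)\}$.

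Put $\zeta=\frac12n^{-\eta/2}$. By (2.4), $q$ and $q'$ have the form $aC_0e^{-at}\{1+E(t)\}$, with $(a,C_0,\sigma)=(\alpha,1,s)$ and $(\alpha+\delta,R,s')$ respectively, where

$$\sup_{t>0}|E(t)|\le\zeta,\qquad E(t)=\sum_jd_je^{-\beta_j(t-\sigma)}\ \text{ for }t>\sigma,\qquad\sum_j|d_j|\le\zeta, \tag{2.5}$$

and the $\beta_j$ are as in (c). In particular $q$ and $q'$ are positive, and they have a common integral $Z\to1$.

Let $F$ and $F'$ be the laws of $X$ when $-\log X$ has density $q/Z$ and $q'/Z$. Then $C=1/Z$ and $C'=R/Z$, which gives (b). By (2.3) the chi-squared divergence for one observation is at most $\{1+o(1)\}/(4n)$. For $n$ observations it is at most $e^{1/4}-1+o(1)$, and (d) follows.

It remains to check (1.3). On integrating, we see that at $x=e^{-t}$ each distribution function equals $Z^{-1}C_0x^a\{1+\bar E(t)\}$, where $\bar E$ again satisfies (2.5). Put $t_\lambda=-\log x_\lambda$. The first sum in (1.3) is at most $\zeta\max\{1,e^{\lambda(\sigma-t_\lambda)}\}$. Treating $t\ge\sigma$ and $t<\sigma$ separately, we bound the remainder in (1.3) by

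$$2\zeta e^{\lambda(\sigma-t)}=2\zeta e^{\lambda(\sigma-t_\lambda)}(x/x_\lambda)^\lambda.$$

For $F$ we have $\lambda(\sigma-t_\lambda)\le\gamma\lambda\log(c\ell/\lambda)\le\gamma c\ell/e\le\eta\ell/2$, and the same holds for $F'$ with $\gamma'$. Both parts of (1.3) follow. ∎

By (d), any estimator of $\alpha$ errs by at least $\delta/2$ with probability at least $\frac14$ under one of $F$ and $F'$. The same holds for $C$, with error $\delta T/4$. Replacing $\alpha$ by $\alpha+\delta$ alters our rates only by a factor $1+o(1)$. So it suffices to choose the nodes.

PROOF OF THEOREM 2.1. Assume $\gamma\le\gamma'$ and define $b_0$ by $1/b_0=1/b+1/b'$. In Lemma 2.1 take $\eta=\frac14$,

$$N=\lfloor c\ell/(1+s'-s)\rfloor,\qquad \mu_k=b_0(k+k_0),$$

and let $S$ consist of the integers $\lceil jb/b_0\rceil\le N$, $j\ge1$.

The $j$th element $k$ of $S$ has $b_0k\ge bj$. At most $kb_0/b'+1$ of the first $k$ integers lie outside $S$, so the $j$th element $k$ of the complement has $b_0k\ge b'(j-1)$. Hence for a large fixed integer $k_0$, the exponents in (c) meet the requirements of their classes, including (1.2). Next,

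$$\prod_{k\ne i}\frac{k+i+2k_0}{|k-i|}\le\frac{N!}{(i-1)!(N-i)!}\binom{N+i+2k_0}{N}\le N8^{N+k_0}.$$

The left side of (2.2) is therefore at most $n^{(3+b_0)c+o(1)}$, and the lemma applies for small $c$. Finally, $T=\gamma'\ell_2+(2/b_0)\log N+O(1)$, where $N\asymp\ell$ if $\gamma=\gamma'$ and $N\asymp\ell/\ell_2$ otherwise. The theorem follows from (a) and (b). ∎

PROOF OF COROLLARY 2.1. Put $\bar\gamma=\max(\gamma,\gamma_0)$. By Theorem 2.1,

$$\max(r,\ \gamma_0/2+2/b')\ge\bar\gamma/2+1/b+1/b'.$$

If $1/b'<(\bar\gamma-\gamma_0)/2+1/b$, the second entry of the maximum is smaller than the right side, and so $r$ is at least the right side. Letting $1/b'$ increase to this bound gives $r\ge\bar\gamma-\gamma_0/2+2/b$, which is the assertion. ∎

For dense exponents we need a more careful choice of nodes. The same nodes will serve for the upper bound.

LEMMA 2.2. *Fix $b>0$ and $0<\nu<1$. For large $Q$ put $\Lambda=b(I_\nu Q/\pi^2)^\nu$. There is an infinite sequence $0<p_1<p_2<\cdots$ such that, as $Q\to\infty$:*

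(a) *$p_k\ge b(k/2)^\nu$, with equality when the right side is at most $\Lambda$;*

(b) *$\sum_kp_k^{-1}=\kappa(\nu)(2Q)^{1-\nu}/b+O(1)$, and this remains true if the sum is restricted to the $O(Q\log Q)$ terms with $p_k\le Q^2$;*

(c) *$\sum_{k\ne i}g(p_i,p_k)\le Q$ for every $i$;*

(d) *$\sum_kg(\xi,p_k)\ge Q-O(\log Q)$ uniformly in $\xi\ge\Lambda$.*

PROOF. Differentiation in $y$ shows that for $|y|<1$,

$$\int_0^{\pi/2}\log\frac{1+y\sin\varphi}{1-y\sin\varphi}\,\frac{d\varphi}{\sin\varphi}=\pi\arcsin y.$$

Continue this identity into the upper half-plane, take real parts on $[1,\infty)$, and substitute $\lambda=r/\sin\varphi$. We obtain, for all $\xi,r>0$,

$$\int_r^\infty g(\xi,\lambda)(\lambda^2-r^2)^{-1/2}\,d\lambda=\pi\arcsin\{\min(1,\xi/r)\}. \tag{2.6}$$

Define

$$f(y)=\frac2{\pi^2\nu}\int_0^{\min(y,1)}\frac{r^{1/\nu-1}}{(y^2-r^2)^{1/2}}\,dr,$$

and let $\tau$ be the measure with density $Q\Lambda^{-1}f(\lambda/\Lambda)$. On $(0,1]$ we have $f(y)=2I_\nu(\pi^2\nu)^{-1}y^{1/\nu-1}$. On $[1,\infty)$ the function $yf(y)$ decreases to $2/\pi^2$. Consequently $\tau$ has infinite mass, and

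$$\tau(0,\lambda]\le2(\lambda/b)^{1/\nu},\qquad d\tau(\lambda)\le Qf(1)\,d\lambda/\lambda, \tag{2.7}$$

with equality in the first relation when $\lambda\le\Lambda$. By (2.6) and Fubini's theorem,

$$\int g(\xi,\lambda)\,d\tau(\lambda)\le Q,\quad\text{with equality for }\xi\ge\Lambda. \tag{2.8}$$

Fubini's theorem also gives

$$\int\lambda^{-1}d\tau(\lambda)=\frac{Q}{\pi(1-\nu)\Lambda}=\frac{\kappa(\nu)(2Q)^{1-\nu}}b.$$

Define $p_k$ by $\tau(0,p_k]=k$, with $p_0=0$. Then (a) follows from (2.7). By monotonicity, $\sum p_k^{-1}$ differs from $\int\lambda^{-1}d\tau$ by at most $\int_0^{p_1}\lambda^{-1}d\tau=O(1)$. Together with (2.7) this gives (b).

The function $g(\xi,\cdot)$ increases on $(0,\xi)$ and decreases on $(\xi,\infty)$. Thus $g(p_i,p_k)$ is at most the $\tau$-integral of $g(p_i,\cdot)$ over $(p_k,p_{k+1})$ if $k<i$, and over $(p_{k-1},p_k)$ if $k>i$. Now (2.8) yields (c).

For (d), let $p_{i-1}<\xi\le p_i$. The same monotonicity shows that $\sum_kg(\xi,p_k)$ is at least the integral of $g(\xi,\cdot)$ over the complement of $(p_{i-1},p_i)$. On that interval write $g=\log\coth(|y|/2)$, where $y=\log(\lambda/\xi)$. The range $|y|\le1/Q$ contributes $O(\log Q)$, by (2.7). So does the rest of the interval, which has mass at most 1. Hence (d) follows from (2.8). ∎

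PROOF OF THEOREM 2.2. The classes increase with $\gamma$, so we may take $\gamma=\gamma'=0$ in Lemma 2.1. Fix $b'>b$ and $0<\eta<\frac14$, and apply Lemma 2.2 with $b'$ and $Q=(\frac12-2\eta)\ell$. Use as nodes those $p_k\le Q^2$ with $k>k_0$, and assign them alternately to $S$ and to its complement.

For large fixed $k_0$, part (a) shows that both sets of exponents meet the requirements of $\mathcal F(b,\nu,0)$. Parts (b) and (c) give (2.2), and

$$\mu T=\kappa(\nu)(\alpha/b')\{(1-4\eta)\ell\}^{1-\nu}+O(1).$$

Now choose $b'$ close to $b$ and $\eta$ small. ∎

**3. Stability inequalities.** In this section we show that two expansions which are close on a tail have close leading terms. We then bound the distance between $F_n$ and $F$. Constants $K$ here depend only on $M$.

A *power sum* is a finite sum $G(x)=Cx^\alpha(1+\sum D_jx^{\beta_j})$ satisfying (1.2). Let $G$ and $G'$ be power sums, labelled so that $\delta=\alpha'-\alpha\ge0$. With $\mu=\alpha/2$, write

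$$f(t)\equiv e^{\mu t}\{G(e^{-t})-G'(e^{-t})\}=Ce^{-\mu t}-C'e^{-(\mu+\delta)t}+\sum_jd_je^{-\xi_jt}. \tag{3.1}$$

The $\xi_j$ run through the numbers $\mu+\beta_j$ and $\mu+\delta+\beta_j'$. Each of them exceeds $\mu+(2M)^{-1}$.

THEOREM 3.1. *Take finitely many nodes $\mu_k\ge\mu+(2M)^{-1}$, not necessarily distinct, and put $h=\sum(\mu_k-\mu)^{-1}$. Let $s\ge0$ and $T\ge s+2h$. If*

$$|f(t)|\le\varepsilon(1+|t-T|)^{1/2}\quad\text{for }t\ge s \tag{3.2}$$

*and*

$$\sum_j|d_j|e^{-\xi_js}|\Pi(\xi_j)|\le\varepsilon, \tag{3.3}$$

*then $|\alpha-\alpha'|\le K\varepsilon e^{\mu T}$ and $|C-C'|\le K\varepsilon(1+T)e^{\mu T}$.*

PROOF. Put $V=1+\sum(\mu_k-\mu)^{-2}$. We have $\Pi(\mu)^{-1}=\prod\{1+\alpha/(\mu_k-\mu)\}$, and $\log(1+y)\le y-y^2/K$ for $0\le y\le2M^2$. Therefore $\Pi(\mu)\ge\exp\{-2\mu h+(V-1)/K\}$, whence

$$V^2\le K\Pi(\mu)e^{2\mu h}. \tag{3.4}$$

Let $\Phi(z)=q(z)\Pi(z)(1+z)^{-5}$, where $q(z)$ is either $1$ or $z-\mu-\delta$. This rational function has all its poles in the left half-plane. It is thus the Laplace transform of the function on $[0,\infty)$ given by

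$$\phi(t)=\frac1{2\pi}\int e^{iy(t-2h)}\,e^{i\theta(y)}q(iy)(1+iy)^{-5}\,dy,\qquad \theta(y)=2hy-2\sum_k\arctan(y/\mu_k).$$

Observe that

$$0\le\frac1{\mu_k-\mu}-\frac{\mu_k}{\mu_k^2+y^2}\le\frac{\mu+|y|}{(\mu_k-\mu)^2}.$$

Hence $|\theta'(y)|\le KV(1+|y|)$. Also $|\theta''(y)|\le2V$. It follows that $e^{i\theta(y)}q(iy)(1+iy)^{-5}$ and its first two derivatives are bounded by $KV^2(1+|y|)^{-2}$. Two integrations by parts give

$$|\phi(t)|\le KV^2(1+|t-2h|)^{-2}.$$

Now integrate $\phi(t)f(s+t)$ over $t>0$. Using (3.1)–(3.3) and then (3.4), we obtain

$$\begin{aligned}|Ce^{-\mu s}\Phi(\mu)-C'e^{-(\mu+\delta)s}\Phi(\mu+\delta)|&\le KV^2\varepsilon(1+T-s-2h)^{1/2}\\&\le K\Delta e^{-\mu s}\Pi(\mu),\end{aligned}$$

where $\Delta=\varepsilon e^{\mu T}$. The choice $q(z)=z-\mu-\delta$ yields $\delta\le K\Delta$.

In bounding $|C-C'|$ we may assume, by (1.2), that $\Delta$ is smaller than any given constant depending on $M$. In particular we may take $\delta\le(4M)^{-1}$. The choice $q=1$ gives

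$$|1-(C'/C)e^{-\delta s}\Phi(\mu+\delta)/\Phi(\mu)|\le K\Delta.$$

On $[\mu,\mu+\delta]$ we have $|(\log\Phi)'|\le5+4h$. Therefore $|\log(C'/C)|\le K\Delta+\delta(s+5+4h)\le K(1+T)\Delta$. ∎

Put $A=1+6(3Me^M)^{1/2}$. For $\omega\ge3$ and $J\ge0$ let

$$\psi_{\omega,J}(t)=\{\log(\omega+|t-J|)\}^{1/2}.$$

LEMMA 3.1. *Suppose $M^{-1}\le\alpha\le M$, $s\ge0$ and $F(x)\le3Mx^\alpha$ for $0<x\le e^{-s}$. The probability that*

$$|F_n(e^{-t})-F(e^{-t})|\le(A-1)n^{-1/2}e^{-\alpha t/2}\psi_{\omega,J}(t)\quad\text{for all }t\ge s$$

*tends to 1 as $\omega\to\infty$, uniformly in $n$, $s$, $J$, $\alpha$ and $F$.*

PROOF. For $q,y>0$,

$$P\Big\{\sup_{F(x)\le q}n|F_n(x)-F(x)|>y\Big\}\le2\exp\Big\{-\frac{y^2}{8(nq+y)}\Big\}. \tag{3.5}$$

When $q\le\frac12$, this follows from Doob's inequality and Bernstein's bound, applied to the martingale $n\{U_n(u)-u\}/(1-u)$. Here $U_n$ is the uniform empirical distribution function. When $q>\frac12$, it follows from $P(\sup n|F_n-F|>y)\le2e^{-2y^2/n}$ (Massart, 1990).

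For $i\ge0$ put

$$q_i=3Me^{-\alpha(s+i)},\qquad \omega_i=\omega-1+|s+i-J|,\qquad y_i=6(nq_i\log\omega_i)^{1/2}.$$

It suffices that $n|F_n-F|(e^{-t})\le y_i$ on each block $s+i\le t<s+i+1$. Fix $0<\eta<1$. By (3.5), the total probability of failure on the blocks with $nq_i\ge\eta$ is at most

$$2\sum_i\omega_i^{-2}+2\sum_{k\ge0}\exp\big[-\tfrac38\{\eta e^{k/M}\log(\omega-1)\}^{1/2}\big],$$

and this tends to zero uniformly. With probability at least $1-\eta$, $F_n$ vanishes on all the other blocks. In that case $n|F_n-F|\le nq_i\le y_i$ there. ∎

**4. Adaptive estimates.** Our estimators are the leading parameters of the cheapest power sum which fits the tail of the sample. They depend only on $M$ and on a *working order* $\gamma_0\ge0$. Corollary 2.1 shows that some such choice cannot be avoided.

A *candidate* is a pair $(s,G)$, where $s\ge0$ and $G$ is a power sum with

$$\sum_j|D_j|\exp(-\beta_j\ell_2^2)\le1. \tag{4.1}$$

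Let $v(G)$ be the largest $v\in[0,1]$ such that $\beta_j\ge j^v/\ell_2$ for all exponents of $G$ with $j\le\ell$. Put $v(G)=0$ if there is no such $v$. Set

$$J_1=2\max(s,\gamma_0\ell_2)-\gamma_0\ell_2+4\sum_j\beta_j^{-1},$$

and define the *cost* of the candidate by

$$J=\begin{cases}J_1&\text{if }J_1\le\ell_2^2\quad\text{(first kind)},\\ \ell_2^2(1+s)+\ell_2\ell^{1-v(G)}&\text{otherwise}\quad\text{(second kind)}.\end{cases}$$

The candidate *fits at level* $\omega\ge3$ if

$$|F_n(e^{-t})-G(e^{-t})|\le An^{-1/2}e^{-\alpha(G)t/2}\psi_{\omega,J}(t)\quad\text{for all }t\ge s, \tag{4.2}$$

where $\alpha(G)$ is the leading exponent of $G$. Some candidate always fits, since $F_n$ vanishes near zero.

Choose a fitting triple $(\hat s,\hat G,\hat\omega)$ for which $J+\omega$ is within 1 of its infimum, and denote its cost by $\hat J$. Any measurable selection will do. Let $\hat Cx^{\hat\alpha}$ be the leading term of $\hat G$. Our main result follows.

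THEOREM 4.1. *Fix $M\ge2$ and $\gamma_0\ge0$. The following statements hold for all $B\ge1$, $b>0$ and $\gamma\ge0$.*

(i) *On $\mathcal H$, the estimator $\hat\alpha$ attains $(\ell_2/n)^{\rho/(2\rho+1)}$, where $\rho=\beta/\alpha$ and $\beta$ is the remainder exponent in (1.4). The estimator $\hat C$ attains $\ell$ times this rate.*

(ii) *On $\mathcal F(b,1,\gamma)$, the estimator $\hat\alpha$ attains*

$$n^{-1/2}\ell^{\alpha(\gamma/2+|\gamma-\gamma_0|/2+2/b)},$$

*and $\hat C$ attains $\ell_2$ times this rate.*

(iii) *On $\mathcal F(b,\nu,\gamma)$ with $0<\nu<1$, both estimators attain $n^{-1/2}\exp\{\kappa(\alpha/b)\ell^{1-\nu}\}$ for every $\kappa>\kappa(\nu)$.*

When $\gamma=\gamma_0$, the rates in (ii) are minimax for every $b$, by Theorem 2.1. When $\gamma\ne\gamma_0$, Corollary 2.1 shows that no estimator with that property has a smaller power of $\ell$. The constant in (iii) is best possible, by Theorem 2.2.

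Part (i) with $m=0$ covers (1.1), for $\alpha$ and $C$ in $[M^{-1},M]$, with no prior range for $\rho$. It carries the iterated logarithm of Carpentier and Kim (2015), which is absent from the pointwise theorem of Hall and Welsh (1985). Under the hypotheses of that theorem, the loss can be reduced to any factor $a_n\to\infty$. Let $\hat\alpha_{\hat r_0}$ be their estimator, and project $\hat\alpha$ onto the interval with endpoints $\hat\alpha_{\hat r_0}\pm a_n\hat r_0^{-1/2}$. This interval contains $\alpha$ with probability tending to 1, and the error is then at most $\min(|\hat\alpha-\alpha|,\,2a_n\hat r_0^{-1/2})$.

PROOF OF THEOREM 4.1. Fix a probability $1-\eta_0<1$. Constants may now depend on $\eta_0$, $\gamma_0$ and the class. All estimates are uniform on the class and hold for large $n$.

We first exhibit a candidate $(s^*,G^*)$ which fits, and denote its cost by $J^*$. In cases (ii) and (iii), let $G^*$ be the expansion of $F$ restricted to $\beta_j<\ell$, and let $s^*=1+\log(B\ell^\gamma)$. Condition (1.3) with $\lambda=\ell$ gives (4.1). It also gives $|F-G^*|(e^{-t})\le Mn^{-1}e^{-\alpha t}$ for $t\ge s^*$.

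In case (i), let $G^*$ be the power sum in (1.4), which satisfies (4.1) and has $v(G^*)=1$. Define $s^*$ by

$$MBe^{-(\beta+\alpha/2)s^*}=(\ell_2/n)^{1/2}.$$

Then $s^*\asymp\ell$ and $J^*=\ell_2^2(1+s^*)+\ell_2$. For $t\ge s^*$,

$$|F-G^*|(e^{-t})\le n^{-1/2}e^{-\alpha t/2}\cdot\ell_2^{1/2}e^{-(\beta+\alpha/2)(t-s^*)}.$$

The factor after the dot is at most 1 if $t\ge2s^*$. If $s^*\le t\le2s^*$ it is at most $\ell_2^{1/2}$, and in that range $|t-J^*|\ge\ell$.

Thus in every case, for $t\ge s^*$ and all $\omega\ge3$,

$$|F-G^*|(e^{-t})\le n^{-1/2}e^{-\alpha t/2}\psi_{\omega,J^*}(t),\qquad F(e^{-t})\le3Me^{-\alpha t}.$$

By Lemma 3.1 there is a constant $\omega^*$ such that $(s^*,G^*)$ fits at level $\omega^*$ with probability at least $1-\eta_0$. We work on this event, on which

$$\hat J+\hat\omega\le\bar J\equiv J^*+\omega^*+1. \tag{4.3}$$

We shall apply Theorem 3.1 to $G^*$ and $\hat G$, so that $\mu=\frac12\min(\alpha,\hat\alpha)\le\alpha/2$. Note that $\psi_{\omega,J}(t)\le\psi_{\omega,J}(T)(1+|t-T|)^{1/2}$. Hence (4.2) implies (3.2), for any $s\ge\max(s^*,\hat s)$ and any $T$, with

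$$\varepsilon=An^{-1/2}\{\psi_{\omega^*,J^*}(T)+\psi_{\hat\omega,\hat J}(T)\}\ge n^{-1/2}. \tag{4.4}$$

Moreover, (4.1) gives

$$\sum_j|d_j|\exp(-\xi_j\ell_2^2)\le2M. \tag{4.5}$$

It remains to choose $s$, $T$ and the nodes.

*Case (i).* Whichever kind of candidate is selected, (4.3) implies $\hat s\le s^*+1$. Take $s=s^*+1$, and use as nodes those $\xi_j$ which do not exceed $\ell/(s-\ell_2^2)$. This bound is $O(1)$, so (1.2) gives $h=O(1)$. By (4.5) the left side of (3.3) is at most $2M/n$.

Take $T=s+2h$. Since $T$, $J^*$, $\hat J$ and $\hat\omega$ are all $O(\ell^2)$, we have $\varepsilon\le K(\ell_2/n)^{1/2}$. Therefore

$$\varepsilon e^{\mu T}\le K(\ell_2/n)^{1/2}e^{\alpha s^*/2}\le K(\ell_2/n)^{\rho/(2\rho+1)}.$$

As $T=O(\ell)$, this proves (i).

*Case (ii).* The reciprocals of the exponents of $G^*$ sum to at most $\ell_2/b+K$. So $(s^*,G^*)$ is of the first kind, and

$$\bar J\le(\gamma+|\gamma-\gamma_0|+4/b)\ell_2+K<\ell_2^2.$$

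By (4.3) the selected candidate is also of the first kind. Use all the $\xi_j$ as nodes, so that (3.3) is trivial. Take $s=\max(s^*,\hat s)$ and $T=\frac12(J^*+\hat J)$. The definition of $J_1$ ensures that $T\ge s+2h$.

Put $y=\bar J-\hat J$. Then $\hat\omega\le y$, $|T-J^*|=|T-\hat J|\le y+K$ and $T\le\bar J-y/2$. Hence

$$\varepsilon e^{\mu T}\le Kn^{-1/2}(1+y)e^{-\mu y/2}e^{\mu\bar J}\le Kn^{-1/2}e^{\alpha\bar J/2}.$$

As $T=O(\ell_2)$, this proves (ii).

*Case (iii).* Since $\beta_j\ge bj^\nu$ for $j\ge B$, we have $v(G^*)\ge\nu+\log(b\ell_2)/\ell_2$. Thus $\bar J\le W\equiv\ell^{1-\nu}/b+K\ell_2^3$.

Fix $0<b'<b$. We claim that every candidate of cost at most $W$ has $s=o(\ell^{1-\nu})$, and that its exponents fall into two groups as follows:

- the reciprocals of the exponents in the first group sum to $o(\ell^{1-\nu})$;
- the exponents in the second group satisfy $\beta_j\ge b'\min(j,\ell)^\nu$.

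For a candidate of the first kind, $s\le\ell_2^2$ and we put every exponent in the first group. For one of the second kind, $s\le W/\ell_2^2$ and $v(G)\ge v_n$, where $v_n$ is defined by $\ell_2\ell^{1-v_n}=W$. Let the first group be given by $j<\ell/\ell_2$. Its reciprocals sum to at most

$$K\ell_2(\ell/\ell_2)^{1-v_n}=KW\ell_2^{v_n-1}=o(\ell^{1-\nu}).$$

Also $\ell^{v_n-\nu}\sim b\ell_2$, so that $0<v_n-\nu=O(\ell_2^{-1}\log\ell_2)$. Therefore $j^{v_n}/\ell_2\sim bj^\nu$ uniformly in $\ell/\ell_2\le j\le\ell$. Since the $\beta_j$ increase, the claim follows.

Apply the claim to both candidates. Arrange the $\xi_j$ arising from the two second groups as $\xi_{(1)}\le\xi_{(2)}\le\cdots$, and put $\xi_{(k)}=\infty$ beyond the last. At least half of the first $k$ come from one candidate, and so

$$\xi_{(k)}\ge b'\min(k/2,\ell)^\nu.$$

Take $p_k$ and $\Lambda$ from Lemma 2.2, with $b'$ and $Q=(\frac12+\eta)\ell$, where $0<\eta<\frac12$. Since $I_\nu\le\pi/2$, we have $\Lambda<b'\ell^\nu$. By part (a) of that lemma, $\xi_{(k)}<\Lambda$ therefore implies $p_k\le\xi_{(k)}$. Define

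$$\mu_k=\max\{p_k,\min(\xi_{(k)},\Lambda)\}.$$

Every $\xi_{(k)}<\Lambda$ is one of the $\mu_k$. Each $p_k$ has either been left in place or been moved to the right within $(0,\Lambda]$. Hence $g(\xi,\mu_k)\ge g(\xi,p_k)$ for all $\xi\ge\Lambda$.

By Lemma 2.2(d), finitely many of the $\mu_k$ suffice to make $|\Pi(\xi_{(k)})|\le n^{-1/2}/(2M)$ for every finite $\xi_{(k)}$. Use these as nodes, together with all the $\xi_j$ from the first groups. Take $s=\max(s^*,\hat s,\ell_2^2)$ and $T=s+2h$. Then (3.3) follows from (4.4) and (4.5).

Since $\mu_k-\mu\ge\max\{(2M)^{-1},p_k-M\}$, parts (a) and (b) of Lemma 2.2 give

$$T/2\le\{1+o(1)\}\,\kappa(\nu)\{(1+2\eta)\ell\}^{1-\nu}/b'.$$

Finally, $\varepsilon(1+T)\le Kn^{-1/2}\ell$. Choosing $b'$ close to $b$ and $\eta$ small, we obtain (iii) from Theorem 3.1. ∎

**5. Examples.** We apply Theorem 4.1 to three familiar families, taking $M$ large enough for (1.2) to hold. For individual distributions the resulting rates are upper bounds. The optimality statements refer to the classes.

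The law $F(x)=1-\exp(-Cx^\alpha)$ was used in the simulations of Hall and Welsh (1985). Its series converges and has $\beta_j=j\alpha$, so it belongs to $\mathcal F(\alpha,1,0)$ for large $B$.

Next, let $X=1/|Y|$, where $Y$ has characteristic function $\exp(-|t|^\alpha)$ and $1<\alpha<2$. Fourier inversion gives

$$F(x)=\frac2\pi\,\mathrm{Im}\int_0^\infty e^{it/x}(1-e^{-t^\alpha})\,\frac{dt}t.$$

Rotate the contour to $\arg t=\pi/4$, where $\mathrm{Re}\,t^\alpha\ge0$, and expand $1-e^{-t^\alpha}$. The $k$th term is a multiple of $x^{k\alpha}$, and the first coefficient is $(2/\pi)\Gamma(\alpha)\sin(\pi\alpha/2)>0$. Both the $k$th term and the remainder after $k-1$ terms are bounded by

$$\Gamma(k\alpha)(\sqrt2\,x)^{k\alpha}/k!\le(Kk^{1-1/\alpha}x)^{k\alpha}.$$

Hence $F\in\mathcal F(\alpha,1,1-1/\alpha)$ for large $B$.

Finally, let $X=1/(1+Y)$, where $Y$ has the Fréchet law of index $\alpha$. Then $F(x)=1-\exp\{-x^\alpha(1-x)^{-\alpha}\}$ for $0<x<1$. Near zero this is an absolutely convergent series whose exponents lie among the numbers $i\alpha+k$, with $i$ and $k$ nonnegative integers. At most $\{1+o(1)\}\lambda^2/(2\alpha)$ of these are below $\lambda$. Thus for each $b<(2\alpha)^{1/2}$ we have $F\in\mathcal F(b,\frac12,0)$ for large $B$.

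TABLE 5.1
*Rates for estimating $\alpha$, with working order $\gamma_0=0$ and any $\eta>0$.*

| Distribution | Hall and Welsh (1985) | Theorem 4.1 |
|---|---|---|
| Weibull | $n^{-1/3}$ | $n^{-1/2}(\log n)^2$ |
| Symmetric stable, $1<\alpha<2$ | $n^{-1/3}$ | $n^{-1/2}(\log n)^{\alpha+1}$ |
| Shifted Fréchet | $n^{-1/\{2+\max(1,\alpha)\}}$ | $n^{-1/2}\exp\{(1+\eta)(\alpha\log n)^{1/2}\}$ |
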